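# Graph-Causal Distributionally Robust Optimization: Mini-Batch Adversaries and a Complexity Classification of All DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

*Distributionally robust optimization* (DRO) becomes less conservative when its adversary must respect a causal graph. However, the resulting uncertainty set is nonconvex, and practical methods replace it with surrogates. We determine, for every fixed *directed acyclic graph* (DAG), whether the worst-case expectation over the exact set can be approximated efficiently. Suppose that each variable has at most $N$ states. If the graph is transitive, a mini-batch adversary subject only to linear constraints approximates the worst case within $\varepsilon$ at batch size $(\varepsilon^{-1}\log N)^{O(1)}$. This gives a quasi-polynomial algorithm. If the graph is not transitive, every nontrivial approximation is NP-hard. Under the Exponential Time Hypothesis, polynomial time is possible exactly for complete graphs, and time $N^{O(\log N)}$ exactly for series-parallel orders. Moreover, for every integer $k\ge2$, some graph has complexity $\exp((\log N)^{k\pm o(1)})$. The same classification holds for graph-causal Wasserstein distances. For continuous perturbations, the algorithm extends to every DAG. The main tool is a finite Aldous–Hoover-type decomposition with polynomial bounds.

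**Keywords:** Distributionally robust optimization, causal optimal transport, exchangeable arrays, hardness of approximation

## 1 Introduction

A predictor trained on source domains may fail on a shifted target domain. DRO guards against this by minimizing the worst-case risk over an uncertainty set. A Wasserstein ball contains many shifts that disregard how the data were generated, and guarding against them can make the predictor uninformative.

The adversary should therefore follow the causal structure. Cheridito and Eckstein [8] formalized this requirement through $G$-causal optimal transport, in which each variable is perturbed using only its own value and the original and perturbed values of its parents. Kim, Choi, and Chae [16] point out that this formulation lacks a practical computational solution, while a related one [11] needs the functional forms of the mechanisms. Their method, CS-DRO, substitutes a convex constraint on a gradient signature and approximates the adversary on mini-batches. This leaves two questions. For which graphs is the exact problem tractable? Can a convexly constrained mini-batch adversary solve it?

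We answer both questions for the penalized form of the problem, which is the form used in training. We arrange the mini-batch as an array that follows the ancestral relations of the graph. The adversary fills this array one entry at a time and may inspect all earlier entries, so its problem is a dynamic program. We prove that on a transitive graph this extra information is almost worthless once the batch has polylogarithmic size.

For a graph without edges, the phenomenon is known from the theory of free games [1, 7]. The new difficulty is overlapping information. Three variables may, for example, each observe two of three independent causes, so that every pair shares information that the third lacks. We handle arbitrary overlaps with a multilevel entropy argument. Lower bounds then show that transitivity is exactly the right condition.

## 2 Preliminaries

All proofs are given in the Appendix.

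### 2.1 Notation and Graph Classes

Let $G$ be a DAG on $[d]=\{1,\dots,d\}$, numbered in topological order. Write $\mathrm{pa}(i)$ for the parents of $i$, and $A_i$ for the set consisting of $i$ and its ancestors. We call $G$

- *transitive* if $\mathrm{pa}(i)=A_i\setminus\{i\}$ for every $i$;
- *series-parallel* if it is built from single nodes by disjoint unions and series compositions, where a series composition adds all edges from one graph to another;
- *complete* if every two nodes are adjacent.

Each class contains the next.

For $k\ge2$, the *ladder* $\Lambda_k$ has nodes $s_1,\dots,s_{k-1}$ and $r_0,\dots,r_{k-2}$. Its edges are $s_t\to s_{t'}$ and $r_t\to r_{t'}$ for $t<t'$, and $s_t\to r_{t'}$ for $t\le t'$. It is transitive and describes one time series driving another. The graph $\Lambda_2$ consists of two isolated nodes, and $\Lambda_3$ is $s_2\leftarrow s_1\to r_1\leftarrow r_0$. A transitive DAG is series-parallel if and only if it has no induced $\Lambda_3$ [23].

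We write $H$, $\mathrm I$, $\mathrm{KL}$, and $\mathrm{TV}$ for entropy, mutual information, relative entropy, and total variation distance. Logarithms are natural. The graph is fixed, and constants may depend on it.

### 2.2 Causal Structure-Preserving Uncertainty Sets

Node $i$ takes values in a set $\Sigma_i$ of size at most $N$, where $N\ge3$. For each parent configuration, we are given a nonempty polytope $\mathcal K_i(v_{\mathrm{pa}(i)})$ of distributions on $\Sigma_i$.

**Definition 2.1 (Worst-case value).** For a payoff $u:\prod_i\Sigma_i\to[0,1]$, let

$$
\mathcal Q_G=\Big\{\prod_{i=1}^d\kappa_i(v_i\mid v_{\mathrm{pa}(i)}):\ \kappa_i(\cdot\mid v_{\mathrm{pa}(i)})\in\mathcal K_i(v_{\mathrm{pa}(i)})\Big\},
\qquad
\mathrm{val}(u)=\max_{Q\in\mathcal Q_G}\mathbb E_Q[u].
\tag{1}
$$

The input consists of the table of $u$ and rational inequalities describing the polytopes. Upper bounds on running time suppress a polynomial factor in the input length. Approximation errors are additive.

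**Graph-causal DRO.** Let the source distribution be $P=\prod_iP_i(x_i\mid x_{\mathrm{pa}(i)})$. A coupling of $X\sim P$ and $X'$ is *$G$-causal* [8] if

$$
X_i'=g_i\big(X_i,X_{\mathrm{pa}(i)},X'_{\mathrm{pa}(i)},U_i\big),
\tag{2}
$$

with $X,U_1,\dots,U_d$ independent. These couplings form a set $\mathcal Q_G$: take $v_i=(x_i,x_i')$, and let $\mathcal K_i$ consist of the laws with first marginal $P_i(\cdot\mid x_{\mathrm{pa}(i)})$. Let $W_G(P,Q)$ be the least expected cost $c$ of such a coupling with $X'\sim Q$. For a loss $\ell_\theta$ and a penalty $\gamma\ge0$,

$$
\sup_Q\big\{\mathbb E_Q[\ell_\theta]-\gamma W_G(P,Q)\big\}=\mathrm{val}(u_{\theta,\gamma}),
\qquad u_{\theta,\gamma}(x,x')=\ell_\theta(x')-\gamma c(x,x'),
\tag{3}
$$

where $Q$ ranges over the attainable laws of $X'$. An affine rescaling puts the payoff in $[0,1]$. Keeping a label fixed, or keeping the mechanism of a node invariant, only adds linear constraints to $\mathcal K_i$.

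**Graph-causal Wasserstein distances.** Given a second distribution $Q$ that factorizes over $G$, we may also prescribe the second marginal $Q_i(\cdot\mid x'_{\mathrm{pa}(i)})$. This gives the *$G$-bicausal* couplings, which define the distances of [8].

## 3 Method

Throughout this section, $G$ is transitive.

### 3.1 Structure-Preserving Mini-Batch

Fix an integer $m$. A *batch* contains an entry $V_i(\beta)\in\Sigma_i$ for every node $i$ and every $\beta\in[m]^{A_i}$. Each $\alpha\in[m]^d$ selects a sample

$$V(\alpha)=\big(V_i(\alpha_{A_i})\big)_{i\in[d]}.$$

The *parent entries* of $V_i(\beta)$ are $V_j(\beta_{A_j})$ for $j\in\mathrm{pa}(i)$. We list the entries node by node, and lexicographically within each node.

**Definition 3.1 (Batch adversary).** A law on batches is *admissible* if the conditional law of each entry $V_i(\beta)$, given all earlier entries, lies in $\mathcal K_i$ evaluated at its parent entries. Define

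$$
\mathrm{val}_m(u)=\max_{\text{admissible laws}}\ \mathbb E\Big[m^{-d}\sum_{\alpha\in[m]^d}u\big(V(\alpha)\big)\Big].
\tag{4}
$$

Admissibility is a system of linear constraints on the law of the batch. It imposes no conditional independence.

### 3.2 Optimization Procedure

A batch has $M\le dm^d$ entries. Backward induction evaluates Eq. (4) using at most $N^M$ linear programs.

> **Algorithm 1: Graph-causal batch adversary**
>
> 1. For every full batch $V$, set $J(V)=m^{-d}\sum_\alpha u(V(\alpha))$.
> 2. For $t=M,\dots,1$ and every assignment $f$ to the first $t-1$ entries, set
> $$J(f)=\max_{\kappa\in\mathcal K}\sum_v\kappa(v)J(f,v),$$
> where $\mathcal K$ is the polytope for entry $t$ determined by $f$.
> 3. Return $J(\varnothing)$.

## 4 Theoretical Analysis

We first bound the error of the batch adversary, then classify all graphs, and finally return to robust generalization.

### 4.1 Tightness of the Batch Relaxation

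Let $\mathcal L$ consist of $\varnothing$ and all intersections of one or more sets $A_i$. The *height* $\mathrm{ht}(I)$ of $I\in\mathcal L$ is the largest number of strict inclusions in a chain from $\varnothing$ to $I$ within $\mathcal L$. Let $h\le d$ be the maximum height.

**Theorem 4.1 (Batch approximation).** *Let $G$ be transitive. Let $V$ have an admissible law, and let $\alpha$ be uniform on $[m]^d$ and independent of $V$. Then the law of $V(\alpha)$ is within total variation distance*

$$
\varepsilon_m=C_G\sqrt{\frac{\log N}{m^{2^{-h}}}}
\tag{5}
$$

*of a mixture of members of $\mathcal Q_G$. Consequently, for every payoff $u$ with values in $[0,1]$,*

$$
\mathrm{val}(u)\le\mathrm{val}_m(u)\le\mathrm{val}(u)+\varepsilon_m .
\tag{6}
$$

The proof is in Sections A and B. Accuracy $\varepsilon$ is reached at $m=O\big((\varepsilon^{-2}\log N)^{2^h}\big)$, although such a batch may miss almost every state of every variable.

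### 4.2 Classification of All Causal Graphs

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3SAT on $n$ variables cannot be solved in time $2^{cn}$ [13].

**Theorem 4.2 (Classification).** *Fix a DAG $G$, and consider approximating $\mathrm{val}(u)$ within $\varepsilon\in(0,1/2)$.*

| | Graph | Algorithm | Lower bound, for every $\eta>0$ |
|---|---|---|---|
| (i) | complete | exact, polynomial time | |
| (ii) | series-parallel, not complete | $N^{O(\varepsilon^{-2}\log N)}$ | no $\exp((\log N)^{2-\eta})$ algorithm |
| (iii) | transitive, not series-parallel | $\exp\big((\varepsilon^{-1}\log N)^{O(1)}\big)$ | no $\exp((\log N)^{3-\eta})$ algorithm |
| (iv) | not transitive | | NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\eta<1$ |

*The lower bounds in (ii) and (iii) assume ETH and hold for a fixed $\varepsilon>0$. All the lower bounds apply, up to an arbitrarily small change in the gap, to two special cases: problem (3) with an additive metric cost, and the $G$-bicausal Wasserstein distance for a general ground metric. In both cases the input distributions can be product measures.*

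Case (i) is the known dynamic program for adapted transport [4]. The three-node path $1\to2\to3$ already belongs to case (iv), and adding the edge $1\to3$ moves it to case (i).

The logarithmic exponent in case (iii) cannot be bounded independently of the graph. In fact, every integer occurs.

**Theorem 4.3 (A hierarchy of exact exponents).** *For every $k\ge2$, the value on $\Lambda_k$ can be approximated within $\varepsilon$ in time $\exp\big(O(\varepsilon^{-2(k-1)}(\log N)^k)\big)$. Under ETH, there is an $\varepsilon>0$ such that, on any DAG containing an induced $\Lambda_k$, no algorithm achieves accuracy $\varepsilon$ in time $\exp((\log N)^{k-\eta})$ for any $\eta>0$.*

Theorem 4.2 also applies to one-round games in which a fixed number of provers each see an arbitrary subset of a fixed number of independent questions. Taking the questions as roots and the provers as sinks gives a transitive graph. All such games, including number-on-the-forehead games with independent inputs, therefore have quasi-polynomial approximation schemes.

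### 4.3 Continuous Features and Certified Generalization

The obstruction in case (iv) is that a variable may be unable to pass its information to its children. Continuous perturbations remove this obstruction.

**Theorem 4.4 (Every DAG with continuous perturbations).** *Let $G$ be any DAG. Suppose that $P$ factorizes over $G$, with each $X_i$ taking at most $n$ values in $[0,1]^q$, and allow any $X_i'\in[0,1]^q$. Let $u(x,x')\in[0,1]$ be given by an evaluation oracle and be $1$-Lipschitz in $x'$ for the maximum norm. Then the supremum of $\mathbb E[u]$ over $G$-causal couplings equals the supremum for the transitive closure of $G$. It can be approximated within $\varepsilon$ in time $\exp\big(((q+\log n)/\varepsilon)^{O(1)}\big)$.*

Return now to the finite transitive setting, with $\ell_\theta$ and $c$ valued in $[0,1]$. By Eqs. (3) and (6), every target distribution with $W_G(P,P^T)\le\rho$ satisfies

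$$
\mathbb E_{P^T}[\ell_\theta]\ \le\ \gamma\rho+\mathrm{val}_m(u_{\theta,\gamma})\ \le\ \gamma\rho+\mathrm{val}(u_{\theta,\gamma})+(1+\gamma)\varepsilon_m
\tag{7}
$$

for all $\theta$ and $\gamma\ge0$. The batch objective is thus a valid certificate at every batch size. Minimizing it over any class of predictors solves the exact penalized problem within $(1+\gamma)\varepsilon_m$.

*Remark 4.5 (Scope and limitations).* These are complexity results for fixed graphs, and the constants grow rapidly with $d$. The source kernels are part of the input. Lower bounds concern general payoffs, so particular losses can be easier. Since $\mathcal Q_G$ is nonconvex, minimizing $\gamma\rho+\mathrm{val}(u_{\theta,\gamma})$ over $\gamma$ gives the radius-constrained value over *mixtures* of causal couplings, which may exceed the value over single couplings. We do not determine the exact logarithmic exponent for every graph in case (iii).

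## 5 Related Work

### 5.1 Causal Transport and Robust Optimization

Adapted transport admits dynamic programming [4], and [8] extends its definition to graphs. Structural causal transport [11] and CS-DRO [16] use causal information to restrict DRO. Our batch adversary is motivated by [16], but its constraints differ, and we make no claim about their algorithm.

Sets of the form (1) are known as credal networks [9]. Their complexity has mainly been studied as the number of nodes grows [19], whereas we fix the graph and let the state spaces grow. Transitivity is related to partially nested information in team theory [12], and exact optimization is NP-hard already for two-member teams [22]. Theorem 4.4 uses the familiar device of storing information in low-order digits. See [6] for related density results on graphical models.

### 5.2 Free Games and Exchangeable Arrays

The closest results are those of Aaronson, Impagliazzo, and Moshkovitz [1] and Brandão and Harrow [7]. They give quasi-polynomial algorithms for games whose provers receive disjoint independent questions, and [1] proves the ETH lower bound for two provers. Theorems 4.1–4.3 cover overlapping and sequential information, and show that it can make the problem strictly harder under ETH.

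Our proof builds on the entropy argument of correlation rounding [5, 7]. Describing an index by its interactions with reference indices comes from the theory of exchangeable arrays [2, 3]. Jung et al. [14] prove a qualitative representation theorem for DAG-indexed arrays, and [10] studies finite decompositions. Similar arrays appear in the inflation hierarchy [20]. What we need beyond these works is a decomposition whose description length is polynomial in $\log N$ and $1/\varepsilon$.

We also use an information bound on adaptive selection in the style of [24], small-support sampling [15, 17], and a sum-check-style reduction [18].

## 6 Conclusion

We classified the approximability of graph-causal DRO and graph-causal transport on every fixed DAG. Transitive graphs admit quasi-polynomial approximation through a convex mini-batch problem, and all other graphs are NP-hard. With continuous perturbations, the one-sided causal adversary on any graph is as powerful as on its transitive closure. The main remaining question is which graph invariant gives the exact exponent in the transitive case.

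## References

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. 2014. AM with multiple Merlins. *CCC*.

[2] D. Aldous. 1981. Representations for partially exchangeable arrays of random variables. *J. Multivariate Analysis* 11.

[3] T. Austin and T. Tao. 2010. Testability and repair of hereditary hypergraph properties. *Random Structures & Algorithms* 36.

[4] J. Backhoff, M. Beiglböck, Y. Lin, and A. Zalashko. 2017. Causal transport in discrete time and applications. *SIAM J. Optimization* 27.

[5] B. Barak, P. Raghavendra, and D. Steurer. 2011. Rounding semidefinite programming hierarchies via global correlation. *FOCS*.

[6] D. Bartl and S. Eckstein. 2025. Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270.

[7] F. Brandão and A. Harrow. 2013. Quantum de Finetti theorems under local measurements with applications. *STOC*.

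[8] P. Cheridito and S. Eckstein. 2025. Optimal transport and Wasserstein distances for causal models. *Bernoulli* 31.

[9] F. Cozman. 2000. Credal networks. *Artificial Intelligence* 120.

[10] P. Dodos, K. Tyros, and P. Valettas. 2021. Decompositions of finite high-dimensional random arrays. arXiv preprint.

[11] A. R. Ehyaei, G. Farnadi, and S. Samadi. 2025. Designing ambiguity sets for distributionally robust optimization using structural causal optimal transport. *AAAI*.

[12] Y.-C. Ho and K.-C. Chu. 1972. Team decision theory and information structures in optimal control problems, Part I. *IEEE Trans. Automatic Control* 17.

[13] R. Impagliazzo, R. Paturi, and F. Zane. 2001. Which problems have strongly exponential complexity? *J. Computer and System Sciences* 63.

[14] P. Jung, J. Lee, S. Staton, and H. Yang. 2021. A generalization of hierarchical exchangeability on trees to directed acyclic graphs. *Annales Henri Lebesgue* 4.

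[15] M. Kearns, Y. Mansour, and A. Ng. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

[16] S. Kim, E. Choi, and D.-K. Chae. 2026. Causal structure-guided distributionally robust optimization under domain shifts. *KDD*.

[17] R. Lipton, E. Markakis, and A. Mehta. 2003. Playing large games using simple strategies. *EC*.

[18] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. 1992. Algebraic methods for interactive proof systems. *J. ACM* 39.

[19] D. Mauá, C. de Campos, A. Benavoli, and A. Antonucci. 2014. Probabilistic inference in credal networks: new complexity results. *JAIR* 50.

[20] M. Navascués and E. Wolfe. 2020. The inflation technique completely solves the causal compatibility problem. *J. Causal Inference* 8.

[21] R. Raz. 1998. A parallel repetition theorem. *SIAM J. Computing* 27.

[22] J. Tsitsiklis and M. Athans. 1985. On the complexity of decentralized decision making and detection problems. *IEEE Trans. Automatic Control* 30.

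[23] J. Valdes, R. Tarjan, and E. Lawler. 1982. The recognition of series parallel digraphs. *SIAM J. Computing* 11.

[24] A. Xu and M. Raginsky. 2017. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

[25] I. Dinur. 2007. The PCP theorem by gap amplification. *J. ACM* 54.

## Appendix

### Section A — Multilevel Decoupling

For variables $(\tau_I)_{I\in\mathcal L}$, write $\tau_{<I}=(\tau_J)_{J\in\mathcal L,\,J\subsetneq I}$. The following lemma holds for every random batch, admissible or not.

**Lemma A.1.** *Let $V$ be a random batch, and let $\alpha$ be uniform on $[m]^d$ and independent of $V$. For an integer $K\ge1$, put $\delta=C\log N/K$, where $C$ is a suitable constant depending only on $G$. There are a random variable $\xi$ independent of $(V,\alpha)$ and finite lists $\tau_I$, $I\in\mathcal L$, with the following properties.*

1. *The list $\tau_I$ is a function of $(V,\xi,\alpha_I)$, and $V_i(\alpha_{A_i})$ is a coordinate of $\tau_{A_i}$.*
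2. *The collection $\tau=(\tau_I)_I$ takes at most $\exp(\delta K^{2^h})$ values.*
3. *Its law $\mathsf P$ satisfies*
$$
\mathrm{KL}\Big(\mathsf P\ \Big\|\ \prod_{I\in\mathcal L}\mathsf P(\tau_I\mid\tau_{<I})\Big)\le\delta .
\tag{8}
$$

*Proof.* **Construction.** A *replica* is a pair $t=(r,l)$ with $r\in[h]$ and $l\ge1$. We call $r$ its *level*. Give each replica an independent uniform index $\xi^t\in[m]^d$. For a vector $k=(k_1,\dots,k_h)$ of nonnegative integers, call $(r,l)$ *active* if $l\le k_r$.

A *probe of $I$* consists of a node $i$, a chain in $\mathcal L$

$$I=I_0\subsetneq I_1\subsetneq\dots\subsetneq I_s=A_i\qquad(s\ge0),$$

and active replicas $t_1,\dots,t_s$ such that $t_a$ has level at least $\mathrm{ht}(I_a)$. Its value is $V_i(\beta)$, where

$$\beta_j=\alpha_j\quad(j\in I),\qquad \beta_j=\xi_j^{t_a}\quad(j\in I_a\setminus I_{a-1}).$$

Let $\tau_I^k$ list the values of all probes of $I$. Property 1 holds for every $k$, using the probe with $s=0$. Heights strictly increase along a chain, so $\tau_I^k$ involves only replicas of level greater than $\mathrm{ht}(I)$.

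**Size.** Put $K_r=K^{2^{h-r}}$ for $0\le r\le h$. Then $\prod_{r'>r}K_{r'}=K_r/K$. Suppose that $k_r<K_r$ for all $r\in[h]$. At most $hK_r$ active replicas have level at least $r$. The number of choices of node and chain depends only on $G$, and the heights in a chain are distinct. Hence

$$
\log\big|\mathrm{range}(\tau_I^k)\big|\le C_0\,\frac{K_{\mathrm{ht}(I)}}{K}\,\log N
\tag{9}
$$

for a constant $C_0$. Taking $C=C_0|\mathcal L|$ gives property 2.

**One additional replica.** Fix $I$ of height $r\ge1$, and let

$$\sigma_I^k=\big(\tau_J^k:\ J\ne I,\ \mathrm{ht}(J)\le r\big).$$

Writing $e_r$ for the $r$th unit vector, we claim that

$$
H(\tau_I^k\mid\sigma_I^k)\ \ge\ H(\tau_I^k\mid\tau_{<I}^{k+e_r}).
\tag{10}
$$

Let $t^*=(r,k_r+1)$, which is inactive under $k$. Exchange $\alpha_j$ and $\xi_j^{t^*}$ for all $j\notin I$. This preserves the joint law of $(V,\alpha,\xi)$ and leaves $\tau_I^k$ unchanged. Let $\tilde\tau$ denote $\tau^{k+e_r}$ computed after the exchange. It suffices to show that the original $\sigma_I^k$ is a function of $\tilde\tau_{<I}$.

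Take $J\ne I$ with $\mathrm{ht}(J)\le r$. Then $J$ cannot contain $I$, so $J\cap I\subsetneq I$. There are two cases.

- If $J\subsetneq I$, then $\tau_J^k$ is a sublist of $\tilde\tau_J$.
- Otherwise, prefix each probe of $J$ with the step $J\cap I\subsetneq J$, using replica $t^*$. The result is a probe of $J\cap I$ under $k+e_r$, because $r\ge\mathrm{ht}(J)$. After the exchange it reads the original $\alpha_j$ on all of $J$, and its other indices are unchanged. Thus $\tau_J^k$ is a sublist of $\tilde\tau_{J\cap I}$.

This proves Eq. (10).

**Averaging.** Set $\phi_I(k)=H(\tau_I^k\mid\tau_{<I}^k)$. Since $\tau_I^{k+e_r}=\tau_I^k$, Eq. (10) gives

$$
D_I(k):=H(\tau_I^k\mid\tau_{<I}^k)-H(\tau_I^k\mid\sigma_I^k)\le\phi_I(k)-\phi_I(k+e_r).
$$

Choose $k$ uniformly from $\prod_{r'=1}^h\{0,\dots,K_{r'}-1\}$. With the other coordinates fixed, the right side telescopes in $k_r$. By Eq. (9),

$$\mathbb E_k[D_I(k)]\le C_0\log N/K .$$

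The same distribution of $k$ works for every $I$. Hence some $k$ satisfies $\sum_{I\ne\varnothing}D_I(k)\le\delta$. Fix this $k$, and order $\mathcal L$ by nondecreasing height. By the chain rule, the left side of Eq. (8) equals

$$
\sum_I\big[H(\tau_I\mid\tau_{<I})-H(\tau_I\mid\text{earlier lists})\big].
$$

The term for $I=\varnothing$ is zero. For every other $I$, the earlier lists belong to $\sigma_I$, so the term is at most $D_I(k)$. ∎

### Section B — Proof of Theorem 4.1

Drawing every entry from fixed feasible kernels gives an admissible batch in which each $V(\alpha)$ has the corresponding law in $\mathcal Q_G$. Thus $\mathrm{val}\le\mathrm{val}_m$. The other inequality follows from the total variation statement, which we now prove.

Apply Lemma A.1 with $K=\lfloor m^{2^{-h}}\rfloor$, and put $\zeta=\sqrt{\delta/2}$. Then $\tau$ takes at most $e^{\delta m}$ values. Let $Y_i$ be the coordinate of $\tau_{A_i}$ that records $V_i(\alpha_{A_i})$.

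Every member of $\mathcal L$ is closed under taking ancestors. Together with transitivity, this gives

$$
J\in\mathcal L,\ J\subsetneq A_i\quad\Longrightarrow\quad J\subseteq\mathrm{pa}(i).
\tag{11}
$$

In particular, $T_i:=\tau_{<A_i}$ does not depend on $\alpha_i$. It also contains $Y_{\mathrm{pa}(i)}$. Define the kernels $\mathsf P(\tau_I\mid\tau_{<I})$ arbitrarily on null conditioning events.

**Step 1: The kernels are almost feasible.** Let $\Delta_i(T_i)$ be the total variation distance from $\mathsf P(Y_i\in\cdot\mid T_i)$ to $\mathcal K_i(Y_{\mathrm{pa}(i)})$. We show that

$$\mathbb E_{\mathsf P}[\Delta_i]\le\zeta .\tag{12}$$

Condition on $\xi$ and $(\alpha_j)_{j\ne i}$. This does not change the law of $V$, and it makes $T_i$ a function of $V$. For $t\in[m]$, let $Z_t=V_i(\alpha_{\mathrm{pa}(i)},t)$, and let $F_t$ list all entries preceding $Z_t$. Since $F_{t+1}$ contains $(F_t,Z_t)$,

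$$
\sum_{t=1}^m \mathrm I(Z_t;T_i\mid F_t)\le H(T_i)\le\delta m .
$$

By admissibility, $\mathrm{Law}(Z_t\mid F_t)\in\mathcal K_i(Y_{\mathrm{pa}(i)})$. Pinsker's and Jensen's inequalities therefore give

$$
\frac1m\sum_{t=1}^m\mathbb E\Big[\mathrm{TV}\big(\mathrm{Law}(Z_t\mid F_t,T_i),\ \mathcal K_i(Y_{\mathrm{pa}(i)})\big)\Big]\le\zeta .
$$

Now $Y_i=Z_{\alpha_i}$, where $\alpha_i$ is uniform and independent of $V$ and the conditioned indices. The law $\mathsf P(Y_i\in\cdot\mid T_i)$ is the conditional average, given $T_i$, of the laws in this display over $\xi$, $\alpha$, and $F_{\alpha_i}$. The set $\mathcal K_i(Y_{\mathrm{pa}(i)})$ is convex and determined by $T_i$. Distance to a convex set is convex, so Eq. (12) follows.

**Step 2: Repair.** Let $\mathsf M=\prod_I\mathsf P(\tau_I\mid\tau_{<I})$. Eq. (8) and Pinsker's inequality give $\mathrm{TV}(\mathsf P,\mathsf M)\le\zeta$. Hence $\mathbb E_{\mathsf M}[\Delta_i]\le2\zeta$.

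For each $i$ and each value of $T_i$, modify the kernel of $\tau_{A_i}$ as follows. Replace its $Y_i$-marginal by a nearest point of $\mathcal K_i(Y_{\mathrm{pa}(i)})$. Keep the conditional law of its other coordinates given $Y_i$, choosing it arbitrarily where undefined. The kernel moves by $\Delta_i(T_i)$ in total variation.

Let $\mathsf M'$ be the resulting law. Coupling the kernels maximally, one at a time, gives

$$
\mathrm{TV}(\mathsf P,\mathsf M')\le\zeta+\sum_i\mathbb E_{\mathsf M}[\Delta_i]\le(2d+1)\zeta .
\tag{13}
$$

**Step 3: Removing the auxiliary lists.** Generate $\mathsf M'$ using independent uniform seeds $U_I$. If $I=A_i$, first draw $Y_i$ from its repaired marginal with fresh randomness, and then generate the rest of $\tau_I$ as a function of $(Y_i,\tau_{<I},U_I)$. For any other $I$, generate $\tau_I$ as a function of $(\tau_{<I},U_I)$.

Fix all the seeds $U_I$. By induction on height, $\tau_I$ is a function of $Y_I$. By Eq. (11), $T_i$ is then a function of $Y_{\mathrm{pa}(i)}$. Thus $Y_i$ is drawn from a kernel that depends only on $Y_{\mathrm{pa}(i)}$ and lies in $\mathcal K_i(Y_{\mathrm{pa}(i)})$. The conditional law of $Y$ given the seeds belongs to $\mathcal Q_G$.

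Under $\mathsf M'$, the law of $Y$ is therefore a mixture of members of $\mathcal Q_G$. Under $\mathsf P$, it is the law of $V(\alpha)$. Since $K\ge m^{2^{-h}}/2$, Eq. (13) gives Eq. (5). ∎

### Section C — Algorithms for Theorems 4.2 and 4.3

**Complete and transitive graphs.** If $G$ is complete, the admissible laws for $m=1$ are exactly $\mathcal Q_G$. Algorithm 1 then computes the value and optimal kernels in polynomial time.

For any transitive $G$, choose $m=O((\varepsilon^{-2}\log N)^{2^h})$ with $\varepsilon_m\le\varepsilon/2$. Run Algorithm 1, rounding each backward step to accuracy $\varepsilon/(2M)$. The total error is at most $\varepsilon$, and the time is $N^{O(m^d)}$.

The remaining algorithms use the following consequence of Hoeffding's inequality and a union bound. Put $b=\lceil\varepsilon^{-2}\log(2N^d)\rceil$.

> **(S)** For any distribution and at most $N^d$ functions with values in $[0,1]$, some multiset of $b$ points reproduces all their means within $\varepsilon$.

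Errors of $O(\varepsilon)$ below are reduced to $\varepsilon$ by rescaling.

**Series-parallel graphs.** We recursively compute feasible kernels that are optimal within $O(\varepsilon)$. A single node is a linear program.

For a series composition, solve the second graph for every configuration of the first. Then solve the first graph with the achieved values as its payoff. The two errors add.

For a disjoint union, the objective $u(Q_1,Q_2)=\mathbb E_{Q_1\otimes Q_2}[u]$ is bilinear. Enumerate all empirical laws $S$ of $b$ configurations of the first graph. Recursively compute an approximate best response $Q_2^S$ to $S$, and then an approximate best response $Q_1^S$ to $Q_2^S$. Return the best pair. If $(Q_1^*,Q_2^*)$ is optimal, (S) gives an $S$ with $\|u(S,\cdot)-u(Q_1^*,\cdot)\|_\infty\le\varepsilon$. For this $S$, the loss is at most $2\varepsilon$ plus the two recursive errors.

The recursion has constant depth, so the time is $N^{O(b)}$.

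**Ladders.** Consider a slightly larger class. There is a complete graph on $s_1,\dots,s_j$, and a second complete graph divided into consecutive, possibly empty blocks $R_0,\dots,R_j$. The additional parents of $R_t$ are $s_1,\dots,s_t$. The ladder $\Lambda_k$ has this form with $j=k-1$. We prove the time bound $N^{O(b^j)}$ by induction. The case $j=0$ is a complete graph.

Fix the kernels of the nodes $s_t$ in an optimal solution. Let $J_t(\sigma_{\le t},y_{\le t})$ be the optimal continuation value for the second graph, given values $\sigma_{\le t}$ of $s_1,\dots,s_t$ and $y_{\le t}$ of $R_0,\dots,R_t$. Then $J_j=u$. One obtains $J_t$ from $J_{t+1}$ by optimizing the kernels of $R_{t+1}$ and then averaging over $s_{t+1}$. The optimization takes polynomial time and is nonexpansive in the maximum norm.

By (S), for each $\sigma_{\le t}$, the average can be replaced by an average over $b$ values of $s_{t+1}$, with error at most $\varepsilon$ for all $y_{\le t}$. Hence backward induction on some labeled $b$-ary tree of depth $j$ yields $\hat J_0$ with $\|\hat J_0-J_0\|_\infty\le j\varepsilon$.

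Enumerate all $N^{O(b^j)}$ labeled trees. For each, optimize the kernels of $R_0$ against $\hat J_0$. At least one candidate extends to a solution within $2j\varepsilon$ of optimal.

Once these kernels are fixed, the problem separates over the values of $s_1$, because $s_1$ is a parent of every other node outside $R_0$. Each subproblem has depth $j-1$, with first block $R_0\cup R_1$ and singleton polytopes on $R_0$. Solve the subproblems recursively, optimize the law of $s_1$ by a linear program, and return the best candidate. The error is $O(\varepsilon)$, and the time is $N^{O(b^j)}$. ∎

### Section D — Lower Bounds for Theorems 4.2 and 4.3

In a *$G$-game*, node $i$ receives an independent uniform question $\omega_i\in\Omega_i$. It chooses an answer $a_i$ from its own question and its parents' questions and answers. The payoff is $u(\omega,a)\in[0,1]$.

This is an instance of Eq. (1) in which $v_i=(\omega_i,a_i)$ and $\mathcal K_i$ prescribes the marginal of $\omega_i$. Deterministic strategies suffice, since random seeds can be fixed. Nodes not mentioned in a construction have one question and one answer. All instances below have length $N^{O(1)}$.

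We use the quasi-linear PCP theorem [25]. There are a constant $\delta_0>0$ and a polynomial-time map from 3SAT formulas of size $n_0$ to formulas of size $n=n_0(\log n_0)^{O(1)}$ with the following properties. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates at least a fraction $\delta_0$ of the output clauses. By sparsification [13], ETH excludes time $\exp(O(n^{1-\eta}))$ for this gap problem, for every $\eta>0$.

#### D.1 Ladders

Let $G$ contain an induced $\Lambda_k$. Put $q=\lceil n^{1/k}\rceil$, and identify the variables of the formula with points $x\in[q]^k$.

Node $r_0$ receives a uniform clause. Node $s_t$ receives a uniform $w_t\in\mathbb F_2^q$. For each variable $x$ of the clause, node $r_t$ answers with a vector $B_t^x\in\mathbb F_2^q$, for $0\le t\le k-2$. Node $s_{k-1}$ answers with one vector, which serves as $B_{k-1}^x$ for every $x$.

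Thus $B_t^x$ depends only on the clause and $w_1,\dots,w_t$, while $B_{k-1}^x$ does not depend on the clause. The payoff is $1$ if the bits $B_0^x[x_k]$ satisfy the clause and

$$
\langle w_{t+1},B_t^x\rangle=B_{t+1}^x[x_{k-t-1}]\qquad(0\le t\le k-2)
\tag{14}
$$

for each of its variables. Otherwise the payoff is $0$.

*Completeness.* Let $F_0:[q]^k\to\mathbb F_2$ extend a satisfying assignment. Define $F_{t+1}(z)=\langle w_{t+1},F_t(z,\cdot)\rangle$ for $z\in[q]^{k-t-1}$. The answers $B_t^x=F_t(x_1,\dots,x_{k-t-1},\cdot)$ always win.

*Soundness.* Fix a deterministic strategy. Suppose that two clauses containing $x$ receive different vectors $B_0^x$, and run both with the same $w_1,\dots,w_{k-1}$.

If their vectors $B_t^x$ differ, their inner products with the fresh vector $w_{t+1}$ differ with conditional probability $1/2$. In that event, either a check in Eq. (14) fails or their vectors $B_{t+1}^x$ differ. The final vectors coincide. Therefore at least one of the two clauses is rejected with probability at least $2^{1-k}$.

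It follows that all clauses with rejection probability below $2^{-k}$ assign consistent values to their variables. These values satisfy those clauses, because $B_0^x$ is determined by the clause. For a negative instance, the game therefore has value at most $1-\delta_02^{-k}$.

Here $N=2^{O(q)}$. An algorithm with error $\delta_02^{-k}/3$ and time $\exp((\log N)^{k-\eta})$ would solve the gap problem in time $\exp(O(n^{1-\eta'}))$ for some $\eta'>0$. This contradicts ETH and completes Theorem 4.3.

A graph that is not complete contains an induced $\Lambda_2$. A transitive graph that is not series-parallel contains an induced $\Lambda_3$. This proves the lower bounds in Theorem 4.2(ii) and (iii).

#### D.2 Nontransitive Graphs

There are edges $i\to j\to l$ with $i\notin\mathrm{pa}(l)$.

The clause–variable incidence graph of a gap formula gives a bipartite binary constraint system over a constant alphabet. Clauses are labeled by satisfying assignments, variables by bits, and edges require consistency. Either all edges can be satisfied, or every labeling violates a constant fraction.

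Consider the following two-prover game. The first prover receives a uniform edge and labels both endpoints. The second receives a uniform endpoint of that edge and labels it. They win if the constraint is satisfied and their labels agree. The value is either $1$ or bounded away from $1$.

Raz's theorem [21] states that the value of the $t$-fold repetition decays exponentially in $t$, at a rate depending only on the gap and the answer alphabet sizes. A constant $t$ therefore makes the two values $1$ and at most $\eta$.

We embed the repeated game in $G$:

- Node $i$ receives $t$ edges and labels their endpoints.
- Node $j$ receives $t$ bits, each selecting the left or right side, and answers with $t$ vertices.
- Node $l$ labels those vertices.

The payoff is $1$ if $j$ names the selected endpoints and the repeated game is won.

A perfect two-prover strategy gives value $1$. Conversely, node $i$ sees only the edges, and node $l$ sees only the bits and the named vertices. When those vertices are correct, they determine the bits, since the system is bipartite. Every strategy thus yields a two-prover strategy with at least the same winning probability. This proves Theorem 4.2(iv).

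#### D.3 Transfer to DRO and Wasserstein Distances

Take a $G$-game with value $v$, and identify each answer set with a cyclic group.

**DRO.** Let $x_i=(\omega_i,a_i)$. Under $P$, the questions are independent and uniform, and all answers are zero. Take $\ell=u$, $\gamma=1$, and the additive metric

$$
c(x,x')=\sum_i\big(\mathbb I\{\omega_i\ne\omega_i'\}+\lambda\,\mathbb I\{a_i\ne a_i'\}\big),\qquad\lambda>0.
$$

An optimal game strategy achieves penalized payoff at least $v-d\lambda$.

Conversely, fix the seeds of a causal coupling. Define a game strategy by applying each $g_i$ as if the parents had kept their questions, and retaining only the answer. Whenever the coupling changes no question, the two plays agree. Whenever it changes a question, its penalized payoff is at most zero. Hence the value of Eq. (3) lies in $[v-d\lambda,v]$, and $\lambda$ is arbitrary.

**Bicausal transport.** Under $P$, let $X_i=(\omega_i,R_i)$, where $R_i$ is a uniform element of the answer group. Under $Q$, let $X_i'$ be uniform on that group. In each distribution, all coordinates are independent. Use the cost $2-u(\omega,X'-R)$.

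A game strategy gives the coupling $X_i'=R_i+a_i$. It is bicausal, because $R_i$ makes $X_i'$ uniform given the parents. Conversely, a bicausal coupling has the form (2), and fixing $R$ and its seeds gives a game strategy. The optimal cost is therefore $2-v$.

Use disjoint copies of the alphabets for $P$ and $Q$. Extend the cost symmetrically, with value $1$ on all remaining pairs of distinct points. All nonzero distances lie in $[1,2]$, so this is a metric. ∎

### Section E — Proof of Theorem 4.4

Let $\bar G$ be the transitive closure of $G$. Every $G$-causal coupling is $\bar G$-causal.

Conversely, take a $\bar G$-causal coupling, and fix its seeds without decreasing the expected payoff. Then $X_i'=\varphi_i(X_{A_i})$ for functions $\varphi_i$ on finite sets. Perturb their values by an arbitrarily small amount so that each $\varphi_i$ is injective. Now $X_j'$ determines $X_{A_j}$. Since

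$$A_i=\{i\}\cup\bigcup_{j\in\mathrm{pa}(i)}A_j,$$

the pair $(X_i,X'_{\mathrm{pa}(i)})$ determines $X_{A_i}$ and hence $X_i'$. The perturbed coupling is $G$-causal. By continuity of $u$, the two suprema are equal.

Finally, rounding the functions $\varphi_i$ to a grid of mesh at most $\varepsilon/2$ preserves $\bar G$-causality and changes the payoff by at most $\varepsilon/2$. The source $P$ also factorizes over $\bar G$. We obtain an instance of Eq. (1) on a transitive graph with $N\le n(2+2/\varepsilon)^q$. Solving it to accuracy $\varepsilon/2$ by Algorithm 1 gives the stated running time. ∎
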